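\documentclass[10pt,aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CD}{\hat{\mathcal C}^D}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{How large can a direct correlation be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measured direct correlation can be interpreted only if one knows how large the measure can become on the given alphabets. Wu and Wu recently posed this question for the Jensen--Shannon regularized measures. They proved the answer for the one-way independent conditional mutual information (ICMI) when $d_X\le d_Z$, and relied on numerical optimization for the remaining sharp upper bounds. We determine, with complete proofs, the suprema of the regularized one-way ICMI and of the regularized part mutual information (PMI) for all alphabet sizes. We also determine the supremum of the regularized two-way ICMI whenever $d_Z\ge\min(d_X,d_Y)$ or $d_X=d_Y$. The PMI supremum is symmetric in the three sizes, apart from one explicit family. The two-way supremum can lie strictly below the average of the one-way suprema, contrary to the earlier numerical report.
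\end{abstract}

\maketitle

\section{Introduction}

Much of data analysis consists in deciding whether two variables $X$ and $Y$ are linked to each other or merely share a link to a third variable $Z$. A measure of direct correlation turns this decision into a number. To call that number small or large, we need the range of the measure. For categorical data the range depends strongly on the alphabet sizes $d_X,d_Y,d_Z$.

The classical nonlinear measure is the conditional mutual information (CMI). It becomes small when $X$ or $Y$ is nearly determined by $Z$, and this motivated the part mutual information (PMI)~\cite{pmi} and the independent conditional mutual information (ICMI)~\cite{icmi}. Wu and Wu~\cite{wu} replaced the Kullback--Leibler (KL) divergence in these measures by the square root of the Jensen--Shannon (JS) divergence~\cite{lin,endres}. They then asked for the largest value of each regularized measure when only the alphabet sizes are fixed.

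Their answer is a theorem for the one-way ICMI with $d_X\le d_Z$. For the one-way ICMI with $d_X>d_Z$, and for the PMI, they give constructions whose optimality is tested numerically on small alphabets. For the two-way ICMI with $d_X\ne d_Y$ they give only a numerical observation. Related extremal problems have been studied for the KL divergence. Ay and Knauf~\cite{ay} decided when the multi-information attains its elementary upper bound, Rauh~\cite{rauh} computed the smallest case in which it does not, and Ref.~\cite{alexandr} gives a general algorithm. The sharp comparison between the JS and KL divergences can be found in Ref.~\cite{dorent}. The PMI and the ICMI bring an additional difficulty: their reconstructions give finite weight to conditional distributions on events of vanishing probability.

Here we find the one-way ICMI supremum (Proposition~\ref{p:one}) and the PMI supremum (Proposition~\ref{p:pmi}) for all alphabet sizes. We find the two-way ICMI supremum (Proposition~\ref{p:two}) except when $d_X\neq d_Y$ and $2\le d_Z<\min(d_X,d_Y)$. No proof uses numerical optimization. Sections~\ref{s:corr} and~\ref{s:direct} fix the definitions, Section~\ref{s:max} states the results, and Section~\ref{s:ex} gives examples. The proofs are in the Appendix.

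\section{Regularized correlation}
\label{s:corr}

Logarithms are to base $2$, and $H_2$ is the binary entropy. For $a,b,c\ge0$ put
\begin{equation}
\sigma(a,b)=\tfrac12\bigl[(a+b)\log(a+b)-a\log a-b\log b\bigr],\qquad
\psi(c)=\sigma(1,c),\qquad \varphi(c)=1-\psi(c).
\end{equation}
On $[0,1]$, $\varphi$ is the function $H_2(\frac{1+c}2)-\frac12H_2(c)$ of Ref.~\cite{wu}. We have $\psi(0)=0$, $\psi(1)=1$ and $\psi'(c)=\frac12\log(1+1/c)$, so $\psi$ is increasing and concave. Hence $\sigma(a,b)=a\psi(b/a)$ is jointly concave. It is also symmetric, continuous, homogeneous of degree one and nondecreasing in each argument, with $\sigma(a,0)=0$. The JS divergence is
\begin{equation}
D_{JS}(P\|Q)=1-\sum_i\sigma(P_i,Q_i),
\end{equation}
and the regularized mutual information is $\hat{\mathcal C}_{rmi}=\sqrt{D_{JS}(p(x,y)\|p(x)p(y))}$.

\section{Regularized direct correlation}
\label{s:direct}

We use the measures of Ref.~\cite{wu}. As in that work, every supremum is over strictly positive $p(x,y,z)$, so all conditional distributions exist. A \emph{stratum} is the conditional distribution of $(X,Y)$ at a fixed $z$. We write $w_z=p(z)$.

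\subsection{Measures based on removal of direct correlation}

The regularized CMI is $\CD_{rcmi}=\sqrt{D_{JS}(p\|p(x|z)p(y|z)p(z))}$. The PMI uses the reconstruction
\begin{equation}
q'(x,y,z)=w_z\,r_z(x)\,s_z(y),\qquad r_z(x)=\sum_yp(x|y,z)p(y),\qquad s_z(y)=\sum_xp(y|x,z)p(x).
\end{equation}
One sets $\mathcal C^D_{pmi}=D_{KL}(p\|q')$ and $\CD_{rpmi}=\sqrt{D_{JS}(p\|q')}$.

The one-way ICMI compares $p(y|x,z)p(x)p(z)$ with $p(x)p(y,z)$. Its regularized form is $\CD_{ricmi}(X\to Y)=\sqrt{1-\Delta_X}$, where
\begin{equation}
\Delta_X=\sum_{x,z}p(x)\,w_z\,A_{xz},\qquad A_{xz}=\sum_y\sigma\bigl(p(y|x,z),p(y|z)\bigr).
\label{e:delta}
\end{equation}
Exchanging $X$ and $Y$ defines $\Delta_Y$, $A'_{yz}$ and the opposite direction. The two-way measure is
\begin{equation}
\CD_{ricmi}(X{:}Y)=\tfrac12\bigl(\sqrt{1-\Delta_X}+\sqrt{1-\Delta_Y}\bigr).
\end{equation}

\subsection{A measure based on do-calculus}

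The measure $\CD_{rmi,do}$ is the regularized mutual information of the distribution $p(x)\sum_zp(y|x,z)p(z)$.

\section{Suprema under fixed alphabet sizes}
\label{s:max}

Throughout, $d_X,d_Y\ge2$. The first statement removes the numerical step from Proposition~1 of Ref.~\cite{wu}. It follows at once from the known comparison of Ref.~\cite{dorent}, and we include it only for completeness.

\begin{proposition}[mutual information family]
\label{p:mi}
For every $d_Z$, each of $\hat{\mathcal C}_{rmi}$, $\CD_{rcmi}$ and $\CD_{rmi,do}$ has supremum $\sqrt{\varphi(1/\min(d_X,d_Y))}$.
\end{proposition}

If $d_Z=1$, all the regularized measures above equal $\hat{\mathcal C}_{rmi}$. From now on $d_Z\ge2$.

\subsection{The one-way ICMI}

Put $\kappa(s)=1/\psi(1/s)$ for $s>0$, and $\kappa(0)=0$. For $N=jk+r$ with $0\le r<k$, define
\begin{equation}
K(N,k)=(k-r)\,\kappa(j)+r\,\kappa(j+1).
\end{equation}

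\begin{proposition}[regularized one-way ICMI]
\label{p:one}
For all $d_X,d_Y,d_Z\ge2$,
\begin{equation}
\sup_p\CD_{ricmi}(X\to Y)=\sqrt{1-\frac1{K(N,d_Z)}},\qquad N=\min\{d_X,\;d_Z(d_Y-1)\}.
\end{equation}
\end{proposition}

For $d_X\le d_Z$ we have $K=d_X$, which recovers the case proved in Ref.~\cite{wu}. For $d_X>d_Z$ that paper proposes a family of partition configurations. Proposition~\ref{p:one} shows that no other distribution does better, and it solves the optimization over partitions and weights.

\subsection{The PMI}

The next two results use a splitting of the alphabets into blocks. For integers $1\le a\le b\le k$ set
\begin{equation}
g=\gcd(a,b),\qquad t=\max\{g,\;a+b-k\}.
\end{equation}
Start with $i=a$, $j=b$, $u=(1,0)$ and $v=(0,1)$. While $\max(i,j)>t$, perform one step of Euclid's algorithm:
\begin{itemize}
\item if $i>j$, replace $i$ by $i-j$ and $v$ by $u+v$;
\item if $j>i$, replace $j$ by $j-i$ and $u$ by $u+v$.
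\end{itemize}
This is the Stern--Brocot mediant construction~\cite{gkp}. When it stops, let $\mathcal B(a,b,k)$ be the list made of $t-j$ copies of $u$, $t-i$ copies of $v$, and $i+j-t$ copies of $u+v$. Call its entries the \emph{blocks} $(a_1,b_1),\dots,(a_t,b_t)$, and define
\begin{equation}
R(a,b,k)=\sum_{n=1}^t\sqrt{a_nb_n},\qquad
\Phi_\alpha(a,b,k)=\sum_{n=1}^t\frac{a_nb_n}{\alpha b_n+a_n}.
\end{equation}
For example, $\mathcal B(2,3,3)$ consists of $(1,1)$ and $(1,2)$, while $\mathcal B(3,4,5)$ consists of $(1,1)$ and $(2,3)$.

\begin{proposition}[PMI and regularized PMI]
\label{p:pmi}
Let $d_X,d_Y,d_Z\ge2$, and let $a\le b\le k$ be these three numbers in increasing order. Put
\begin{equation}
R_*=\begin{cases}\sqrt j+\sqrt{j+1}&\text{if }\min(d_X,d_Y)=2\text{ and }d_Z=2j+1<\max(d_X,d_Y),\\
R(a,b,k)&\text{otherwise.}\end{cases}
\end{equation}
Then
\begin{equation}
\sup_p\CD_{rpmi}=\sqrt{\varphi(R_*^{-2})},\qquad \sup_p\mathcal C^D_{pmi}=2\log R_* .
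\end{equation}
In particular, the first supremum equals $\sqrt{\varphi(1/(d_Xd_Y))}$ if and only if $d_Z\ge d_X+d_Y-\gcd(d_X,d_Y)$.
\end{proposition}

The definition of the PMI treats $Z$ differently from $X$ and $Y$. Its supremum does not, outside the exceptional family. The last assertion replaces the condition $d_Z\ge d_X+d_Y-1$ of Ref.~\cite{wu} by the exact threshold.

\subsection{The two-way ICMI}

\begin{proposition}[regularized two-way ICMI]
\label{p:two}
Let $2\le d_X\le d_Y$, which is no restriction by symmetry, and let $d_Z\ge2$.

(i) If $d_Z\ge d_X$, put $\Phi_\alpha=\Phi_\alpha(d_X,\min(d_Y,d_Z),d_Z)$. Then
\begin{equation}
\sup_p\CD_{ricmi}(X{:}Y)=\frac12\min_{1\le\alpha\le2}\sqrt{\Bigl(1+\frac1\alpha\Bigr)\Bigl(1+\alpha-\frac1{\Phi_\alpha}\Bigr)} .
\label{e:two}
\end{equation}

(ii) If $d_X=d_Y=d$, the supremum is $\sqrt{1-1/K(d,d_Z)}$ for every $d_Z$.

(iii) If $d_Z\ge d_Y$, the supremum equals the average of the two one-way suprema if and only if $d_Z\ge d_X+d_Y-\gcd(d_X,d_Y)$.
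\end{proposition}

Ref.~\cite{wu} reports, on numerical grounds, that a single configuration approaches both one-way suprema. Part (ii) proves this for equal alphabets. Part (iii) shows that it is false in general, already at $(d_X,d_Y,d_Z)=(2,3,3)$.

\section{Comparison of the suprema with examples}
\label{s:ex}

Table~\ref{t:ex} evaluates the formulas on small alphabets. The first row agrees with the numerical values of Ref.~\cite{wu}. The first two rows show the symmetry of the PMI supremum. In the second row the two-way value $0.7540$ is below the average $0.7618$ of the one-way values. The third row belongs to the exceptional family: permuting its sizes to $(3,4,2)$ raises $R_*$. In the fourth row the two-way value is only the smaller of the one-way values. The fifth row reaches $R_*^2=d_Xd_Y$ although $d_Z<d_X+d_Y-1$.

\begin{table}[h]
\caption{Suprema of the regularized measures, from Propositions~\ref{p:one}--\ref{p:two}.}
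\label{t:ex}
\begin{tabular}{c|cc|ccc}
\hline
$(d_X,d_Y,d_Z)$&$R_*$&PMI&ICMI, $X\to Y$&ICMI, $Y\to X$&ICMI, two-way\\
\hline
$(3,3,2)$&$1+\sqrt2$&0.8050&0.7695&0.7695&0.7695\\
$(2,3,3)$&$1+\sqrt2$&0.8050&0.7071&0.8165&0.7540\\
$(2,4,3)$&$1+\sqrt2$&0.8050&0.7071&0.8165&0.7540\\
$(3,4,3)$&$3$&0.8599&0.8165&0.8428&0.8165\\
$(2,4,4)$&$\sqrt8$&0.8467&0.7071&0.8660&0.7866\\
$(3,4,2)$&$\sqrt6$&0.8092&0.7695&0.8097&not determined\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The scales of the regularized one-way ICMI and of the regularized PMI are now known for every triple of alphabet sizes. The scale of the two-way ICMI is known whenever $d_Z\ge\min(d_X,d_Y)$ or $d_X=d_Y$. We have not determined it for $2\le d_Z<d_X<d_Y$. In that range our results only place it between $\sqrt{1-1/K(d_X,d_Z)}$ and the average of the one-way suprema.

\section*{Data availability}
No data were used. The table entries are evaluations of the stated formulas.

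\section*{Appendix}

\subsection{Lemmas and constructions for Section~\ref{s:max}}

We write $G(c)=c\psi(c)$ and $c_{xz}=p(x|z)$. Since $p(y|z)\ge c_{xz}\,p(y|x,z)$, monotonicity and homogeneity of $\sigma$ give
\begin{equation}
A_{xz}\ge\psi(c_{xz})\ge c_{xz}.
\label{e:A}
\end{equation}

\begin{lemma}[comparison with the KL divergence~\cite{dorent}]
\label{l:kl}
$D_{JS}(P\|Q)\le\varphi\bigl(2^{-D_{KL}(P\|Q)}\bigr)$.
\end{lemma}

\textbf{Proof.} The function $c\psi'(c)=\frac c2\log(1+1/c)$ is increasing, so $s\mapsto\psi(2^s)$ is convex. Apply Jensen's inequality to $1-D_{JS}=\sum_iP_i\,\psi(Q_i/P_i)$. $\square$

\begin{lemma}[power mean]
\label{l:mean}
For $a,b>0$, $\ \sigma(a,b)\ge 4ab/(\sqrt a+\sqrt b)^2\ge 2ab/(a+b)$.
\end{lemma}

\textbf{Proof.} The second inequality is elementary. For the first, normalize $a,b=(1\pm\sqrt y)/2$ with $0\le y<1$. The claim becomes
\[
\frac{H_2(a)}{1-y}\ge\frac2{1+\sqrt{1-y}}=\sum_{n\ge0}C_n4^{-n}y^n,
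\]
where $C_n$ are the Catalan numbers. The expansion $H_2(a)=1-\sum_{j\ge1}y^j/(2j(2j-1)\ln2)$ shows that the left side is $\sum_nT_ny^n$, with $T_n=\sum_{j>n}1/(2j(2j-1)\ln2)$.

We compare coefficients. We have $T_0=1$ and $T_1=1-1/(2\ln2)>1/4$. Replacing $2j$ by $2j+1$ and telescoping gives $T_n\ge1/((4n+2)\ln2)$. The sequence $(4n+2)C_n4^{-n}$ has successive ratios $(2n+3)/(2n+4)<1$, and it equals $5/4<1/\ln2$ at $n=2$. Hence $T_n\ge C_n4^{-n}$ for all $n$. $\square$

\begin{lemma}[convexity]
\label{l:conv}
The function $G$ is convex with $G'(1)=3/2$. The function $\kappa$ is concave on $[0,\infty)$.
\end{lemma}

\textbf{Proof.} Both terms of $G'=\psi+c\psi'$ are increasing, and $\psi'(1)=1/2$. For $\kappa$, note that
\[
L(s):=\psi(1/s)=\frac{\psi(s)}s=\frac1{2\ln2}\int_0^1\!\!\int_0^1\frac{du\,dv}{u+sv}.
\]
Differentiating under the integral and using Cauchy--Schwarz gives $2L'^2\le LL''$. Thus $(1/L)''\le0$. Finally $\kappa(s)\to0$ as $s\to0$. $\square$

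\medskip
Call a distribution $p$, possibly with zeros, \emph{matched} if the following holds for each $z$ with $w_z>0$. The support of the stratum is the graph of a bijection $S_z\to T_z$, where $S_z$ and $T_z$ are \emph{proper} subsets of the alphabets of $X$ and $Y$. The next lemma is a precise form of the limiting device of Ref.~\cite{wu}.

\begin{lemma}[matched strata]
\label{l:match}
A matched $p$ is a limit of strictly positive distributions along which
\[
\Delta_X\to\sum_{z:w_z>0}\sum_xp(x)w_z\psi(c_{xz}),\qquad
D_{JS}(p\|q')\to1-\sum_{x,y,z}\sigma\bigl(p(x,y,z),p(x)p(y)p(z)\bigr),
\]
and $\Delta_Y$ has the limit symmetric to that of $\Delta_X$.
\end{lemma}

\textbf{Proof.} Let $p_\eta$ be proportional to $p+\eta\,\mathbf 1[x\notin S_z,\,y\notin T_z]+\eta^2$, and let $\eta\to0$. Strata with $w_z=0$ contribute nothing in the limit, so fix $z$ with $w_z>0$.

If $x\in S_z$, then $p_\eta(\cdot|x,z)$ tends to the point mass at the partner of $x$, so $A_{xz}\to\psi(c_{xz})$. If $x\notin S_z$, then $p_\eta(T_z|x,z)\to0$ while $p_\eta(T_z|z)\to1$, so $A_{xz}\to0$. The same holds with $X$ and $Y$ exchanged.

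These limits of the conditionals also give $r_z(x)\to p(y)$ and $s_z(y)\to p(x)$ whenever $p(x,y,z)>0$. Terms outside the support of $p$ vanish in the limit because $\sigma(0,\cdot)=0$. $\square$

\begin{lemma}[blocks]
\label{l:blocks}
Let $1\le a\le b\le k$ and $\ell=\lfloor b/a\rfloor$.

(a) The list $\mathcal B(a,b,k)$ has $t$ entries with sum $(a,b)$. They satisfy $a_n\ge1$ and $\ell\le b_n/a_n\le\ell+1$. They are all proportional to $(a,b)$ if and only if $t=g$.

(b) Let $f$ be the minimum of a compact family of linear functions on $\mathbb R^2$. If $e_1,\dots,e_{t'}$ are nonzero vectors in $\mathbb Z_{\ge0}^2$ with sum $(a,b)$ and $t'\ge t$, then $\sum_nf(e_n)\le\sum_nf(a_n,b_n)$.
\end{lemma}

\textbf{Proof.} (a) Each step preserves $iu+jv=(a,b)$, $\det(u,v)=1$ and $\gcd(i,j)=g$. The procedure stops because $t\ge g$. After a step, $i+j$ equals the previous $\max(i,j)$. So at the end $\max(i,j)\le t\le i+j$, and the three multiplicities are nonnegative. They give $t$ vectors with sum $(a,b)$.

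If $t=g$, the procedure ends at $i=j=g$, and all blocks equal $(a,b)/g$. If $t>g$, the blocks cannot all be multiples of the primitive vector $(a,b)/g$. In this case $g<t\le a$, so $b=\ell a+r$ with $0<r<a$. The first $\ell$ steps lead to $i=a$, $j=r$, $u=(1,\ell)$ and $v=(0,1)$. If $t=a$, we stop there and use no copy of $v$. Otherwise the next step gives $v=(1,\ell+1)$, and all later vectors lie in the cone spanned by $(1,\ell)$ and $(1,\ell+1)$.

(b) Let $u,v$ be the final vectors, and put $\gamma=f(u+v)-f(u)-f(v)\ge0$. Let $L$ be linear with $L(u)=f(u)+\gamma$ and $L(v)=f(v)+\gamma$. Then $h=L-f$ is subadditive and positively homogeneous, and $h(u)=h(v)=h(u+v)=\gamma$.

We claim that $h(e)\ge\gamma$ for every nonzero $e\in\mathbb Z^2_{\ge0}$. Write $e=mu+m'v$ with integers $m,m'$, say with $m\ge m'$. Then $m\ge1$.
\begin{itemize}
\item If $m'\ge1$, the identity $e+(m-m')v=m(u+v)$ gives $h(e)\ge m'\gamma$.
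\item If $m'\le0$, the identity $e+|m'|(u+v)=(m+|m'|)u$ gives $h(e)\ge m\gamma$.
\end{itemize}
This proves the claim. Hence $\sum_nf(e_n)\le L(a,b)-t\gamma=\sum_nf(a_n,b_n)$. $\square$

\medskip
\emph{Block distributions.} Let $U,V,W$ have alphabets of sizes $a\le b\le k$, and let $\mu_1,\dots,\mu_t>0$ sum to one. Split the first two alphabets into parts of sizes $a_n$ and $b_n$. Choose $n$ with probability $\mu_n$, and choose $\xi$ uniformly in $(0,1)$. Let $U$ and $V$ be the letters numbered $\lceil a_n\xi\rceil$ and $\lceil b_n\xi\rceil$ in the $n$-th parts. Within one block this is the coupling of Ref.~\cite{ay}. The pair $(U,V)$ takes at most $\sum_n(a_n+b_n-1)=a+b-t\le k$ values, and we let $W$ label them injectively. Letters in the $n$-th parts have probabilities $\mu_n/a_n$ and $\mu_n/b_n$.

\medskip
\emph{The rounding graph.} Given any distribution of $(U,V,W)$, choose for each value of $W$ a most likely value of the pair $(U,V)$. These pairs are the edges of a bipartite graph on the $a+b$ letters. It has at most $k$ edges, hence at least $a+b-k$ components. If $t>g$, Lemma~\ref{l:blocks}(b) therefore applies to the vectors that count the letters of each kind in the components.

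We use this graph twice. The first use is an auxiliary entropy bound. Its case $t=g$ is in Ref.~\cite{ay}, and the sizes $(2,3,3)$ are treated in Theorem~21 of Ref.~\cite{rauh}.

\begin{lemma}[entropy bound]
\label{l:ent}
$H(U)+H(V)-H(U,V|W)\le2\log R(a,b,k)$.
\end{lemma}

\textbf{Proof.} If $t=g$, then $R^2=ab$ and the bound is immediate. Let $t>g$, and put
\[
f(a',b')=\min_{\sqrt\ell\le\lambda\le\sqrt{\ell+1}}\tfrac12(a'\lambda+b'/\lambda).
\]
By Lemma~\ref{l:blocks}(a), $f(a_n,b_n)=\sqrt{a_nb_n}$. Give each letter the minimizing $\lambda$ of its component in the rounding graph. Lemma~\ref{l:blocks}(b) yields $\sum_u\lambda(u)+\sum_v1/\lambda(v)\le2R$. By Gibbs' inequality and the arithmetic--geometric mean inequality,
\[
H(U)+H(V)\le\log\sum_u\lambda(u)+\log\sum_v\frac1{\lambda(v)}+\E\log\frac{\lambda(V)}{\lambda(U)}\le2\log R+\frac\epsilon2 .
\]
Here $\epsilon$ is the probability that $(U,V)$ is not the edge chosen for $W$. We used that $\lambda(U)=\lambda(V)$ on edges, and that $\lambda(V)/\lambda(U)\le\sqrt2$ always. Finally, $H(U,V|W)\ge\E[-\log\max_{u,v}p(u,v|W)]\ge\epsilon$. $\square$

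\subsection{Proofs of the propositions}

\textbf{Proof of Proposition~\ref{p:mi}.} Let $m=\min(d_X,d_Y)$. In all three cases the corresponding KL divergence is a mutual information or a conditional mutual information, so it is at most $\log m$. Lemma~\ref{l:kl} gives the upper bound. As in Ref.~\cite{wu}, it is approached when $Z$ is independent of $(X,Y)$ and the pair tends to $X=Y$, uniform on $m$ letters. $\square$

\medskip
\textbf{Proof of Proposition~\ref{p:one}.} Write $k=d_Z$ and $m=d_Y-1$. We must show that $\inf\Delta_X=1/K(N,k)$.

\emph{Reduction to deterministic kernels.} In terms of the kernels $P(z|x)=p(z|x)$ and $Q(y|x,z)=p(y|x,z)$,
\[
\Delta_X=\sum_{x,y,z}p(x)\,\sigma\bigl(p(z)Q(y|x,z),\;p(y,z)\bigr).
\]
This expression makes sense for all kernels, including those with zeros. Fix $p(x)$. Both arguments of $\sigma$ are linear in $P$ for fixed $Q$, and linear in $Q$ for fixed $P$. The expression is therefore concave in each kernel. For a lower bound we may thus assume that $Z$ is a function of $X$ and that $Q$ is deterministic.

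For $w_z>0$ put $\Sigma_z=\sum_yG(p(y|z))$ and $\epsilon_z=\min_yp(y|z)$. The letters $x$ mapped to $z$ contribute $w_z^2\Sigma_z$ to the terms with this $z$. The other letters have total mass $1-w_z$. Hence
\begin{equation}
\Delta_X\ge\sum_zw_z\bigl[w_z\Sigma_z+(1-w_z)\psi(\epsilon_z)\bigr].
\label{e:red}
\end{equation}

\emph{The bound from $d_X$.} Let $n_z$ letters be mapped to $z$. Then $p(\cdot|z)$ has at most $n_z$ nonzero entries, so $\Sigma_z\ge\psi(1/n_z)$ by convexity of $G$. Cauchy--Schwarz and the concavity of $\kappa$ give
\[
\Delta_X\ge\sum_{z:w_z>0}\frac{w_z^2}{\kappa(n_z)}\ge\frac1{\sum_z\kappa(n_z)}\ge\frac1{K(d_X,k)} .
\]

\emph{The bound from $d_Y$.} Put $\psi_m=\psi(1/m)$. We show that $\Delta_X\ge\psi_m/k=1/K(km,k)$. Fix a stratum and drop its index. By Lemma~\ref{l:conv},
\[
\Sigma\ge G(\epsilon)+mG\Bigl(\frac{1-\epsilon}m\Bigr)\ge\epsilon\psi(\epsilon)+\psi_m-\tfrac32\epsilon .
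\]
Lemma~\ref{l:mean} gives $\psi(\epsilon)\ge2\epsilon/(1+\epsilon)$, and so $(\epsilon+\frac34)\psi(\epsilon)\ge\frac32\epsilon$. Therefore
\begin{equation}
\Sigma+\tfrac34\psi(\epsilon)\ge\psi_m,\qquad \Sigma\ge\psi\Bigl(\frac1{m+1}\Bigr)\ge\tfrac23\psi_m .
\label{e:pair}
\end{equation}
The last inequality follows from Lemma~\ref{l:mean} if $m=1$, and from the concavity of $\psi$ if $m\ge2$.

If $w\le4/7$, the first inequality in (\ref{e:pair}) shows that the stratum contributes at least $\psi_mw^2$ to (\ref{e:red}). If this holds for all strata, we are done, since $\sum_zw_z^2\ge1/k$.

Otherwise exactly one stratum has $w>4/7$. Combining the two inequalities in (\ref{e:pair}) with coefficients $4(1-w)/3$ and $(7w-4)/3$ shows that it contributes at least $\psi_mw(4+2w)/9$. Now
\[
\frac{w(4+2w)}9+(1-w)^2=\frac{11w^2-14w+9}9\ge\frac{50}{99}>\frac12 .
\]
The other strata contribute at least $\psi_m(1-w)^2/(k-1)$. Since $(1-w)^2\le1/4$,
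\[
\frac{\Delta_X}{\psi_m}\ge\frac12-\frac{k-2}{k-1}(1-w)^2\ge\frac k{4(k-1)}\ge\frac1k .
\]
One of the two bounds is $\Delta_X\ge1/K(N,k)$.

\emph{Attainability.} We use a partition configuration of Ref.~\cite{wu}. Split $N$ letters of $X$ into $k$ disjoint sets $S_z$ whose sizes $n_z$ differ by at most one. Then $n_z\le d_Y-1$. Also $n_z<d_X$, since at least two sets are nonempty. Take $w_z=\kappa(n_z)/K(N,k)$, let $X$ be uniform on $S_z$ given $z$, and let $Y$ be an injective function of $X$ on $S_z$. This distribution is matched. By Lemma~\ref{l:match}, $\Delta_X$ tends to $\sum_{z:w_z>0}w_z^2\psi(1/n_z)=1/K(N,k)$. $\square$

\medskip
\textbf{Proof of Proposition~\ref{p:pmi}.} By symmetry assume $d_X\le d_Y$. By Lemma~\ref{l:kl}, both formulas follow if we show that $\mathcal C^D_{pmi}\le2\log R_*$ always holds, and that $D_{JS}(p\|q')$ can approach $\varphi(R_*^{-2})$.

\emph{General upper bound.} As in Ref.~\cite{pmi}, splitting the logarithm gives
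\begin{equation}
\mathcal C^D_{pmi}=I(X;Y|Z)+\sum_zw_zD_{KL}(p_{X|z}\|r_z)+\sum_zw_zD_{KL}(p_{Y|z}\|s_z).
\label{e:split}
\end{equation}
The channel $y\mapsto p(\cdot|y,z)$ sends $p_{Y|z}$ to $p_{X|z}$ and sends $p_Y$ to $r_z$. By data processing, the first sum is at most $I(Y;Z)$. Likewise the second is at most $I(X;Z)$. Thus
\[
\mathcal C^D_{pmi}\le H(X)+H(Y)+H(Z)-H(X,Y,Z).
\]
The right side is symmetric in the three variables. Taking $W$ to be a variable with the largest alphabet, Lemma~\ref{l:ent} bounds it by $2\log R(a,b,k)$.

\emph{Upper bound in the exceptional family.} Let $d_X=2$ and $d_Z=2j+1$, and put $\rho=\sqrt j+\sqrt{j+1}$. In (\ref{e:split}), the first and last terms add up to at most $H(X|Z)+I(X;Z)=H(X)$.

For each $z$, some letter $x$ has $r_z(x)\ge c_{xz}$. Let $f(z)$ be the other letter. Since $p(y)\ge p(y,z)$, we always have $r_z(x)\ge w_zc_{xz}$. Hence
\begin{equation}
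\mathcal C^D_{pmi}\le H(X)+\sum_zw_z\,c_{f(z)z}\log\frac1{w_z}.
\label{e:exc}
\end{equation}

Suppose first that some $w_z>2^{-1/2}$. Then $H(Z)\le1+0.3\log(2j)$, and (\ref{e:exc}) gives
\[
\mathcal C^D_{pmi}\le2+0.3\log(2j)\le\log(4j+1)\le2\log\rho .
\]
The middle inequality reads $2.3\le\log5$ for $j=1$. For $j\ge2$ it follows from $0.7\log(2j)\ge1$.

Suppose next that all $w_z\le2^{-1/2}$, and let $\epsilon=\Pr[X\ne f(Z)]$. Then (\ref{e:exc}) is at most $H(X)+H(Z)-\epsilon/2$. Name the letters of $X$ as $0$ and $1$ so that $|f^{-1}(0)|\le j$, and put $\lambda_x=\sqrt{j+x}$. Then $\sum_x\lambda_x=\rho$ and $\sum_z1/\lambda_{f(z)}\le\rho$. Gibbs' inequality gives
\[
H(X)+H(Z)\le2\log\rho+\E\log\frac{\lambda_{f(Z)}}{\lambda_X}\le2\log\rho+\frac\epsilon2 .
\]
So $\mathcal C^D_{pmi}\le2\log\rho$ in both cases.

\emph{Attainability.} Take the block distribution with $\mu_n=\sqrt{a_nb_n}/R$. On its support $p(u)p(v)=R^{-2}$ and $p(u,v,w)=p(w)$. If it is matched, Lemma~\ref{l:match} gives the limit $\varphi(R^{-2})$. We check this in three cases.

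If $d_Z\ge d_Y$, take $W=Z$. Each stratum is a single point, so the distribution is matched.

If $d_Z<d_Y$ and the sizes are not exceptional, take $W=Y$. Then $Y$ labels the pairs $(x,z)$, so each stratum is the graph of a bijection. Each $T_z$ is proper because other values of $Z$ occur. Each $S_z$ is proper if $t\ge2$. If $t=1$, then $d_X$ and $d_Z$ are coprime, and $d_X\ge3$ because the sizes are not exceptional. For $S_z$ to be the whole alphabet, an interval of length $1/d_Z$ must overlap both $(0,1/d_X)$ and $(1-1/d_X,1)$. This requires $1/d_Z>1-2/d_X$, hence $(d_X,d_Z)=(3,2)$. But there the two sets are $\{1,2\}$ and $\{2,3\}$, which are proper.

In the exceptional family, use only $d_Z$ letters of $Y$ and take $W=Z$. The blocks of $\mathcal B(2,2j+1,2j+1)$ are $(1,j)$ and $(1,j+1)$, so $R=\rho$.

\emph{The threshold.} By Cauchy--Schwarz and Lemma~\ref{l:blocks}(a), $R^2\le ab$, with equality exactly when $t=g$. This proves the last assertion when $d_Z\ge d_Y$. When $d_Z<d_Y$, we have $R_*^2\le d_Xd_Z<d_Xd_Y$, and the stated inequality for $d_Z$ also fails. $\square$

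\medskip
\textbf{Proof of Proposition~\ref{p:two}.} For part (i), put $a=d_X$, $b=\min(d_Y,d_Z)$, $k=d_Z$ and $\ell=\lfloor b/a\rfloor\ge1$. The main step is the inequality
\begin{equation}
\alpha\Delta_X+\Delta_Y\ge1/\Phi_\alpha\qquad(1\le\alpha\le2).
\label{e:key}
\end{equation}
We prove it separately for $d_Y\le d_Z$ and for $d_Y>d_Z$.

\emph{Step 1: $d_Y\le d_Z$.} By (\ref{e:A}), $\Delta_X\ge\sum_xp(x)^2\ge1/a$, and similarly $\Delta_Y\ge1/b$. If $t=g$, then $1/\Phi_\alpha=\alpha/a+1/b$ and we are done. Let $t>g$, and define
\[
\theta_-=\frac{\alpha\ell}{\alpha\ell+1},\qquad\theta_+=\frac{\alpha(\ell+1)}{\alpha(\ell+1)+1},\qquad
f(a',b')=\min_{\theta_-\le\theta\le\theta_+}\Bigl[\frac{a'\theta^2}\alpha+b'(1-\theta)^2\Bigr].
\]
The unconstrained minimizer is $\alpha b'/(\alpha b'+a')$. So $\sum_nf(a_n,b_n)=\Phi_\alpha$ by Lemma~\ref{l:blocks}(a). Form the rounding graph with $(U,V,W)=(X,Y,Z)$, and give each letter the minimizing $\theta$ of its component. By Lemma~\ref{l:blocks}(b),
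\[
\frac1\alpha\sum_x\theta(x)^2+\sum_y(1-\theta(y))^2\le\Phi_\alpha .
\]
Cauchy--Schwarz in (\ref{e:delta}) gives $\Delta_X\ge\sum_x\bigl(\sum_zw_z\sqrt{c_{xz}A_{xz}}\bigr)^2$, and likewise for $\Delta_Y$. By a second application of Cauchy--Schwarz, (\ref{e:key}) follows once each stratum $\pi=p(\cdot,\cdot|z)$ satisfies
\begin{equation}
\sum_x\theta(x)\sqrt{\pi(x)A_{xz}}+\sum_y(1-\theta(y))\sqrt{\pi(y)A'_{yz}}\ge1 .
\label{e:strat}
\end{equation}

Put $e=\sum_x\sqrt{\pi(x)A_{xz}}-1$, define $e'$ symmetrically, and let $\epsilon=1-\max\pi(x,y)$. By (\ref{e:A}), each square root is at least the corresponding marginal probability. Also $\theta(x)=\theta(y)$ on the chosen edge. So the left side of (\ref{e:strat}) is at least
\[
1-(\theta_+-\theta_-)\epsilon+\theta_-e+(1-\theta_+)e'.
\]
We have $\theta_-/(1-\theta_+)\ge\frac32$ and $(\theta_+-\theta_-)/(1-\theta_+)=\alpha/(\alpha\ell+1)\le\frac23$. It therefore suffices to prove
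\begin{equation}
\tfrac32e+e'\ge\tfrac23\epsilon .
\label{e:ee}
\end{equation}

Lemma~\ref{l:mean} and Bayes' rule give
\[
A_{xz}\ge\pi(x)\sum_y\pi(y|x)\,\frac2{\pi(x|y)+\pi(x)} .
\]
Using Jensen's inequality twice, we obtain $1+e\ge(1-\nu)^{-1/2}$, where $\nu=1-\frac12\E_\pi[\pi(X|Y)+\pi(X)]$. Define $\nu'$ symmetrically. Then
\[
e\ge\tfrac12\nu,\qquad e'\ge\tfrac12\nu'+\tfrac38\nu'^2\ge\max\bigl\{\tfrac12\nu',\;\tfrac34\nu'-\tfrac1{24}\bigr\}.
\]
Average the inequality $1-\pi(x,y)\le(1-\pi(x))+(1-\pi(y|x))$ with its mirror image. This gives $\nu+\nu'\ge\zeta:=1-\sum\pi(x,y)^2$. Hence
\[
\tfrac32e+e'\ge\max\bigl\{\tfrac12\zeta,\;\tfrac34\zeta-\tfrac1{24}\bigr\},\qquad\zeta\ge\max\{\epsilon,\;2\epsilon(1-\epsilon)\}.
\]
For $\epsilon\le\frac13$, we have $\frac12\zeta\ge\epsilon(1-\epsilon)\ge\frac23\epsilon$. For $\epsilon\ge\frac12$, we have $\frac34\epsilon-\frac1{24}\ge\frac23\epsilon$. In between, the function $\frac32\epsilon(1-\epsilon)-\frac1{24}-\frac23\epsilon$ is concave and is nonnegative at both endpoints. This proves (\ref{e:ee}).

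\emph{Step 2: $d_Y>d_Z$.} Now $b=k$ and $t=a$, so the blocks are $(1,\ell)$ or $(1,\ell+1)$. Put
\[
\phi_j=\frac j{\alpha j+1},\qquad\tau=\phi_{\ell+1}-\phi_\ell\le\frac1{(\alpha+1)(2\alpha+1)},\qquad M=\max_{j\ge0}(\phi_j-j\tau).
\]
By concavity the maximum over integers $j$ is attained at both $\ell$ and $\ell+1$. Thus $\Phi_\alpha=aM+k\tau$.

Define $v_{xz}=w_z\sqrt{G(c_{xz})}$, $\ m_x=\sum_zv_{xz}$ and $\rho_z=(\sum_xv_{xz}^2)^{1/2}$. By (\ref{e:A}) and Cauchy--Schwarz, $\Delta_X\ge\sum_xm_x^2$.

Next, $\sum_yp(y|z)A'_{yz}$ and $\sum_xc_{xz}A_{xz}$ both equal $\sum_{x,y}\sigma(p(x,y|z),p(x|z)p(y|z))$. Using $p(y)\ge w_zp(y|z)$ and (\ref{e:A}), we get $\Delta_Y\ge\sum_z\rho_z^2$.

Finally, Jensen's inequality and the first inequality of Lemma~\ref{l:mean} give
\[
\sum_xv_{xz}+\rho_z\ge w_z\sum_xc_{xz}\sqrt{\psi(c_{xz})}\,\bigl(c_{xz}^{-1/2}+1\bigr)\ge2w_z .
\]
Hence $\sum_xm_x+\sum_z\rho_z\ge2$.

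We claim that every nonnegative $a\times k$ matrix $(v_{xz})$, with $m_x$ and $\rho_z$ defined as above, satisfies
\begin{equation}
\sum_x(m_x-\alpha m_x^2)+\sum_z(\rho_z-\rho_z^2)\le aM+k\tau .
\label{e:matrix}
\end{equation}
Applied to the matrix $(\Phi_\alpha v_{xz})$, this gives $2\Phi_\alpha-\Phi_\alpha^2(\alpha\Delta_X+\Delta_Y)\le\Phi_\alpha$, which is (\ref{e:key}).

To prove the claim, put $\beta=1/(4\tau)-1$. The bound on $\tau$ gives $\beta\ge\alpha/2$ and $4\alpha\tau<1$. Define
\[
\chi(v)=\begin{cases}\beta v^2&(0\le v\le2\tau),\\ v-v^2-\tau&(v\ge2\tau).\end{cases}
\]
The two expressions differ by $(v-2\tau)^2/(4\tau)$. So $\chi$ is continuous and $\chi(v)\ge v-v^2-\tau$ for all $v\ge0$. Moreover $\chi(v)/v^2$ is nonincreasing. It follows that
\[
\rho_z-\rho_z^2\le\tau+\chi(\rho_z)\le\tau+\sum_x\chi(v_{xz}).
\]
It remains to show, for nonnegative numbers $v_z$ with sum $m$, that
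\begin{equation}
m-\alpha m^2+\sum_z\chi(v_z)\le M .
\label{e:row}
\end{equation}

The function $\chi$ is convex on $[0,2\tau]$. If two entries lie in $(0,2\tau)$, we can therefore move mass between them until one reaches an endpoint, without decreasing the left side. So we may assume that the nonzero entries are $j\ge0$ numbers that are at least $2\tau$, with sum $s$, and at most one further number $y<2\tau$. If there is no such number, put $y=0$. For $j\ge1$, the left side of (\ref{e:row}) is at most
\begin{align*}
Q_j(y)&=\max_{s\in\mathbb R}\bigl[2s+y-\alpha(s+y)^2-s^2/j\bigr]+\beta y^2-j\tau\\
&=\phi_j(1-\alpha y)^2+y+(\beta-\alpha)y^2-j\tau .
\end{align*}
The second line is also valid for $j=0$.

For $j\ge1$, the coefficient of $y^2$ is $\beta-\alpha/(\alpha j+1)\ge0$, so $Q_j$ is convex. For $j=0$, we have $Q_0'\ge1-4\alpha\tau>0$ on $[0,2\tau]$. In both cases $Q_j$ is largest at an endpoint of $[0,2\tau]$.

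At the left endpoint, $Q_j(0)=\phi_j-j\tau\le M$. At $y=2\tau$ we have $\beta y^2=y-y^2-\tau$. Together with $s^2/j+y^2\ge(s+y)^2/(j+1)$, this gives $Q_j(2\tau)\le\phi_{j+1}-(j+1)\tau\le M$. For $j=0$ the same bound holds with $s=0$. This proves (\ref{e:row}), and hence (\ref{e:matrix}).

\emph{Step 3: the upper bound in (i).} By Cauchy--Schwarz,
\begin{equation}
\bigl(\sqrt{1-\Delta_X}+\sqrt{1-\Delta_Y}\bigr)^2\le\Bigl(1+\frac1\alpha\Bigr)\bigl(1+\alpha-\alpha\Delta_X-\Delta_Y\bigr),
\label{e:cs}
\end{equation}
with equality when $\alpha^2(1-\Delta_X)=1-\Delta_Y$. Together with (\ref{e:key}), this shows that the supremum is at most the right side of (\ref{e:two}).

\emph{Step 4: attainability in (i).} Use $b$ letters of $Y$. Take the block distribution with $(U,V,W)=(X,Y,Z)$ and
\[
\mu_n=\frac1{\Phi_\alpha}\,\frac{a_nb_n}{\alpha b_n+a_n}.
\]
Its strata are single points, so it is matched. By Lemma~\ref{l:match}, the limiting values are $\Delta_X=\sum_n\mu_n^2/a_n$ and $\Delta_Y=\sum_n\mu_n^2/b_n$. They give equality in (\ref{e:key}) and depend continuously on $\alpha$.

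Since $b_n\ge a_n$, we have $\alpha^2(1-\Delta_X)\le1-\Delta_Y$ at $\alpha=1$. The probability of a letter of $X$ in block $n$ is proportional to $\alpha b_n/(\alpha b_n+a_n)\in[\frac12,1)$. As $a\ge2$, this gives $\Delta_X\le\max_xp(x)\le\frac23$. So $\alpha^2(1-\Delta_X)>1-\Delta_Y$ at $\alpha=2$. Some $\alpha\in[1,2]$ therefore gives equality in (\ref{e:cs}) as well. This proves (i).

\emph{Step 5: parts (ii) and (iii).} If $d_X=d_Y=d$, then $N=d$ in Proposition~\ref{p:one}. In the construction given there we may take $Y=X$. Then $\Delta_X$ and $\Delta_Y$ both tend to their common infimum, which proves (ii).

If $d_Z\ge d_Y$, the infima of $\Delta_X$ and $\Delta_Y$ are $1/a$ and $1/b$. By Step~4, the two-way supremum is the limiting value of a block distribution. It equals the average of the one-way suprema exactly when both marginals of that distribution are uniform, that is, when $\mu_n=a_n/a=b_n/b$ for all $n$. By Lemma~\ref{l:blocks}(a) this happens exactly when $t=g$, which is the condition in (iii). $\square$

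\end{document}
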